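\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\der}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mH}{{\bm H}}
\newcommand{\mI}{{\bm I}}
\newcommand{\rw}{\mathbf{w}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\ry}{\mathbf{y}}
\newcommand{\rs}{\mathbf{s}}
\newcommand{\rv}{\mathbf{v}}
\newcommand{\rxi}{\bm{\xi}}
\newcommand{\rmu}{\bm{\mu}}

\title{A Short Analysis of the Langevin Algorithm with Prior Diffusion\\ under the Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Langevin samplers usually deteriorate as the dimension grows.
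\citet{huang2024} proved that the Langevin algorithm with prior diffusion is an exception: under a log-Sobolev inequality, its bias in KL divergence depends on a trace and not on the dimension.
We give a short and elementary proof of their theorem.
The usual argument derives a Fokker--Planck equation and then estimates the second moment of the gradient of the potential.
We need neither step.
We fix the Gaussian noise of one iteration and differentiate with respect to the step size.
By Tweedie's formula, one random vector governs both the derivative of the KL divergence and the displacement of the particle, and its two contributions offset each other.
The proof also lowers the constant in the bias from $32$ to $3$ and allows larger step sizes.
\end{abstract}

\section{Introduction}

Bayesian computation often requires samples from a density $p_*\propto e^{-U}$ on $\R^d$ whose normalizing constant is unknown.
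Langevin algorithms produce approximate samples by adding Gaussian noise to gradient steps.
If $U$ is smooth and $p_*$ satisfies a log-Sobolev inequality (LSI), the unadjusted Langevin algorithm (ULA) reaches accuracy $\epsilon$ in Kullback--Leibler (KL) divergence after $\tilde{\mathcal O}(d/\epsilon)$ iterations, without any convexity \citep{vempala2019}.

The factor $d$ can be avoided when part of $U$ comes from a Gaussian prior.
The Langevin algorithm with prior diffusion (LAPD) of \citet{freund2022} integrates the prior and the noise exactly, and discretizes only the likelihood.
Its first analysis required convexity.
\citet{huang2024} replaced convexity by LSI and obtained the complexity $\tilde{\mathcal O}(\Tr(\mH)/\epsilon)$, where $\mH$ bounds the squared Hessian of the log-likelihood.

Their proof identifies a stochastic differential equation (SDE) that interpolates one iteration, and differentiates the KL divergence through its Fokker--Planck equation.
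The resulting error contains a second moment of $\nabla U$ under the law of the iterate.
They bound it by an optimal coupling with $p_*$, Talagrand's inequality, an integration by parts under $p_*$, and the monotonicity of the matrix square root.
For ULA there is a shorter route \citep{chewi2022,bala2022}, but it too needs a separate lemma for this moment.
This leads to the following question.
\begin{quote}
\centering
\emph{Can the dimension-independent rate be proved without estimating any moment of $\nabla U$?}
\end{quote}
We show that it can. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We derive the main theorem of \citet{huang2024} from two identities for a Gaussian perturbation (Lemma~\ref{lem:identities}).
The proof uses no stochastic calculus, Fokker--Planck equation, integration by parts, or transport inequality.
\item The theorem we obtain is stronger.
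It holds for all step sizes up to $\min\{(8m)^{-1},(2L)^{-1}\}$, where $m$ and $L$ are the smoothness constants of the prior and the likelihood.
The original restrictions involving $\Tr(\mH^{1/2})$ and the LSI constant disappear.
\item The same one-step estimate gives the result of \citet{huang2024} for varying step sizes, once a misprinted term in its statement is corrected.
\end{itemize}

\section{Related Work}

We group earlier work by its role in our argument.

\paragraph{Biased samplers.}
\citet{vempala2019} introduced the plan that we follow: differentiate the KL divergence along an interpolation of one step, apply LSI, and integrate.
They control the gradient moment through Talagrand's inequality, which follows from LSI by the theorem of \citet{otto2000}.
See \citet{lu2026} for a recent exposition.
\citet{chewi2022} and \citet{bala2022} instead use the lemma
$\E_p\|\nabla U\|^2\le \E_p\|\nabla\log(p/p_*)\|^2+2\beta d$ for $\beta$-smooth $U$.
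After moving the gradient from the start of the step to the current time, they absorb the error into the dissipation.
The idea of absorbing the error, and the step sizes of order $1/\beta$ that it permits for ULA, are theirs.
We show that the absorption needs neither the lemma nor the move.

\paragraph{Dimension-free samplers.}
\citet{freund2022} proved trace bounds for LAPD with a convex likelihood.
\citet{liu2023} and \citet{zhang2026} proved trace bounds for underdamped methods, also under convexity.
The closest work is \citet{huang2024}.
The setting, the relation between the two step sizes, and the idea of measuring displacements with $\mH$ come from that paper.
Our path also has the same one-time marginals as its SDE.
We use none of its lemmas.

\paragraph{Sources of the tools.}
Tweedie's formula is classical \citep{efron2011}, and we rederive it in one line.
\citet{mou2022} relate the backward displacement of an Euler step to the score, in order to get higher-order bounds under additional smoothness.
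Differentiating along a path with fixed noise is familiar from variational inference \citep{roeder2017} and stochastic interpolants \citep{albergo2023}.
Keeping both negative squares in the polarization identity is a standard device for inexact gradient descent \citep[e.g.,][]{li2021}.
Our contribution is to combine these tools so that the moment estimate is no longer needed.

\section{Problem Setup and Preliminaries}

This section states the assumptions and the algorithm, and then locates the difficulty in earlier proofs.

\paragraph{Notations.}
Bold lower-case letters denote random vectors.
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_\mH^2=w^\top\mH w$.
We identify a distribution with its density.
As usual, $\KL(p\|q)=\E_p\log(p/q)$, with the value $+\infty$ if $p\not\ll q$.

\paragraph{Problem setup.}
Let $p_*\propto e^{-U}$ with $U=f+g$.
We make the assumptions of \citet{huang2024}.
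\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{a1} The prior term is $g(w)=\frac m2\|w\|^2$ with $m>0$.
\item\label{a2} The function $f$ is twice differentiable, and $\|\nabla^2f(w)\|\le L$ for all $w$.
\item\label{a3} A symmetric matrix $\mH$ satisfies $(\nabla^2f(w))^2\preceq\mH\preceq L^2\mI$ for all $w$.
\item\label{a4} The target satisfies LSI with constant $\alpha_*>0$: for all positive $C^1$ densities $p$,
\[
2\alpha_*\KL(p\|p_*)\le\E_p\|\nabla\log(p/p_*)\|^2 .
\]
\end{enumerate}
By \ref{a3} we have $\|\cdot\|_\mH\le L\|\cdot\|$, and the mean value inequality gives
\begin{equation}\label{eq:lip}
\|\nabla f(y)-\nabla f(x)\|\le\sup_w\|\nabla^2f(w)(y-x)\|\le\|y-x\|_\mH .
\end{equation}

\paragraph{Langevin Algorithm with Prior Diffusion (LAPD).}
For $t\ge0$ put
\[
\tau_t=\frac{e^{mt}-1}{m},\qquad r_t=\sqrt{\frac{e^{2mt}-1}{m}},\qquad \sigma_t=e^{-mt}r_t .
\]
The algorithm starts from $\tilde\rw_0\sim\tilde p_0$.
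Iteration $k$ takes a gradient step on $f$ of length $\tilde\eta_{k-1}=\tau_{\eta_k}$, and then runs the Ornstein--Uhlenbeck diffusion of the prior for time $\eta_k$.
In time $t$, this diffusion sends a point $w$ to $\mathcal N(e^{-mt}w,\sigma_t^2\mI)$.
The iteration is therefore
\begin{equation}\label{eq:lapd}
\tilde\rw_k=e^{-m\eta_k}\bigl(\tilde\rw_{k-1}-\tau_{\eta_k}\nabla f(\tilde\rw_{k-1})+r_{\eta_k}\rxi_k\bigr),
\end{equation}
where $\rxi_k\sim\mathcal N(0,\mI)$ is independent of the past.
We denote the law of $\tilde\rw_k$ by $\tilde p_k$.

\paragraph{Main difficulties.}
The discretization error is the change of $\nabla f$ during one iteration.
By \eqref{eq:lip}, it is at most the $\mH$-norm of the displacement.
A step of size $t$ from $\rx$ has displacement $-e^{-mt}\tau_t\nabla U(\rx)+\sigma_t\rxi$.
The noise contributes $\sigma_t^2\Tr(\mH)$ to the mean square, which is the desired term.
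The drift contributes a multiple of $\E\|\nabla U(\rx)\|_\mH^2$, a moment under the unknown law of the iterate.
We will split the displacement differently, so that its drift is a vector whose mean square already appears, with a negative sign, in the derivative of the KL divergence.

\section{Theoretical Results}

We first state the guarantees for the two step size schedules and then describe the argument.
Complete proofs are in Appendices~\ref{app:identities} and~\ref{app:conv}.

\paragraph{KL convergence with a fixed step size.}
The main result is the following.

\begin{theorem}\label{thm:fixed}
Assume \ref{a1}--\ref{a4}, and run \eqref{eq:lapd} with $\eta_k=\eta$, where
\begin{equation}\label{eq:step}
0<\eta\le\min\{(8m)^{-1},(2L)^{-1}\}.
\end{equation}
Then, for every initial law $\tilde p_0$ and every $k\ge0$,
\[
\KL(\tilde p_k\|p_*)\le e^{-\alpha_*\eta k}\,\KL(\tilde p_0\|p_*)+\frac{3\eta}{\alpha_*}\Tr(\mH).
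\]
In particular, $\KL(\tilde p_k\|p_*)\le\epsilon$ whenever $6\eta\Tr(\mH)\le\alpha_*\epsilon$ and
$k\ge\frac1{\alpha_*\eta}\log\frac{2\KL(\tilde p_0\|p_*)}{\epsilon}$.
\end{theorem}

Theorem~4.1 of \citet{huang2024} is this statement with $32$ in place of $3$, under the conditions $\alpha_*\le L$, $64\eta\Tr(\mH)\le\alpha_*\epsilon$ and $\eta\le\hat\eta$, where
\begin{equation}\label{eq:etahat}
\hat\eta=\min\Bigl\{\frac1{8m},\ \frac1{8\Tr(\mH^{1/2})},\ \frac2{3\alpha_*},\ \frac{\alpha_*}{8\sqrt2L^2}\Bigr\}.
\end{equation}
Multiplying the last two entries gives $\hat\eta^2\le(12\sqrt2L^2)^{-1}\le(4L)^{-2}$.
Thus every $\eta\in(0,\hat\eta]$ satisfies \eqref{eq:step}, and Theorem~\ref{thm:fixed} contains the original theorem.
We need neither $\alpha_*\le L$ nor the condition $m\le L$ that the original proof assumes.
Table~\ref{tab:compare} compares the arguments.

\begin{table}[t]
\centering\footnotesize
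\begin{tabular}{llll}
\toprule
Reference & Algorithm & Derivative of KL & Bound on the moment of $\nabla U$\\
\midrule
\citet{vempala2019} & ULA & Fokker--Planck & Talagrand, integration by parts\\
\citet{chewi2022} & ULA & Fokker--Planck & Fisher information lemma\\
\citet{bala2022} & ULA & Fokker--Planck & Fisher information lemma\\
\citet{huang2024} & LAPD & Fokker--Planck & Talagrand, integration by parts\\
\midrule
Theorem~\ref{thm:fixed} & LAPD, ULA & chain rule & not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of interpolation proofs for overdamped Langevin algorithms.}
\label{tab:compare}
\end{table}

\paragraph{KL convergence with a varying step size.}
Decreasing step sizes remove the factor $\log(1/\epsilon)$ from the complexity.
We keep the schedule of \citet{huang2024}, including its constants.

\begin{theorem}\label{thm:vary}
Assume \ref{a1}--\ref{a4}, $\Tr(\mH)>0$ and $\KL(\tilde p_0\|p_*)<\infty$.
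With $\hat\eta$ from \eqref{eq:etahat}, let $T_0$ be the least nonnegative integer such that
\[
T_0\ge\frac9{8\hat\eta\alpha_*}\log\frac{\alpha_*\KL(\tilde p_0\|p_*)}{123\,\hat\eta\Tr(\mH)},
\qquad\text{and set}\qquad
\eta_{k+1}=\frac{8\hat\eta}{9+3(k-T_0)_+\hat\eta\alpha_*}.
\]
Then, for every $k\ge T_0$,
\[
\KL(\tilde p_k\|p_*)\le\frac{2^{10}\Tr(\mH)}{27L^2+6(k-T_0)\alpha_*^2}.
\]
\end{theorem}

Theorem~4.2 of \citet{huang2024} prints $27L^{1.5}\alpha_*$ where we have $27L^2$.
Scaling shows that the printed term cannot be right.
Replace $U(w)$ by $U(\sqrt\lambda\,w)$ and $\tilde\rw_0$ by $\tilde\rw_0/\sqrt\lambda$.
This multiplies $m,L,\alpha_*$ by $\lambda$ and $\mH$ by $\lambda^2$, and it changes neither $T_0$ nor any KL divergence.
Yet the printed bound tends to $0$ as $\lambda\to\infty$.
The correction does not affect the iteration count $T_0+2^9\Tr(\mH)/(3\epsilon\alpha_*^2)$ deduced in that paper.

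\subsection{Proof sketch}

The argument has two steps.
We record two identities for one iteration, and then combine them by polarization.

\paragraph{Differentiation in the step size.}
Let $\rx$ and $\rxi\sim\mathcal N(0,\mI)$ be independent.
Keep both fixed and let the step size in \eqref{eq:lapd} vary:
\begin{equation}\label{eq:path}
\ry_t=e^{-mt}\bigl(\rx-\tau_t\nabla f(\rx)+r_t\rxi\bigr),\qquad t\ge0 .
\end{equation}
This path starts at $\rx$ and is smooth for $t>0$.
Let $\hat p_t$ be the law of $\ry_t$, and put $K(t)=\KL(\hat p_t\|p_*)$.
For a given $t>0$, define $\bar{\rxi}=\E[\rxi\mid\ry_t]$ and
\[
\rs=\nabla\log\hat p_t(\ry_t)+m\ry_t+\nabla f(\ry_t),\qquad
\rv=\nabla\log\hat p_t(\ry_t)+m\ry_t+\nabla f(\rx).
\]
Thus $\rs=\nabla\log(\hat p_t/p_*)(\ry_t)$ is the vector in LSI, and $\rv$ is the same vector with $\nabla f$ frozen at $\rx$.

\begin{lemma}\label{lem:identities}
Assume \ref{a1} and \ref{a2}, and let $\rx$ be bounded with $K(0)<\infty$.
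Then, for every $t>0$,
\begin{align}
K'(t)&=-\E\langle\rs,\rv\rangle,\label{eq:deriv}\\
\rx-\ry_t&=\tau_t\rv-r_t(\rxi-c\,\bar{\rxi}),\qquad\text{where } c=\frac{e^{mt}}{1+e^{mt}}\in(0,1).\label{eq:disp}
\end{align}
Moreover, $\limsup_{t\downarrow0}K(t)\le K(0)$.
\end{lemma}

\paragraph{Cancellation of the drift.}
By polarization, \eqref{eq:deriv} reads
\begin{equation}\label{eq:polar}
2K'(t)=-\E\|\rs\|^2-\E\|\rv\|^2+\underbrace{\E\|\nabla f(\ry_t)-\nabla f(\rx)\|^2}_{\text{discretization error}} .
\end{equation}
LSI handles the first term.
By \eqref{eq:disp}, the discretization error is at most $2\tau_t^2L^2\,\E\|\rv\|^2+2r_t^2\Tr(\mH)$.
Once $2\tau_t^2L^2\le1$, the total coefficient of $\E\|\rv\|^2$ is nonpositive, so we never have to estimate it.
Integration in $t$ gives the one-step bound behind both theorems.

\begin{lemma}\label{lem:contraction}
Assume \ref{a1}--\ref{a4}, and suppose that $\eta=\eta_k$ satisfies \eqref{eq:step}. Then
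\[
\KL(\tilde p_k\|p_*)\le e^{-\alpha_*\eta}\,\KL(\tilde p_{k-1}\|p_*)+(1-e^{-\alpha_*\eta})\,\frac{3\eta}{\alpha_*}\Tr(\mH).
\]
\end{lemma}

\subsection{Discussion on specific examples}

\paragraph{General smooth targets.}
The proof of Theorem~\ref{thm:fixed} also works for $m=0$, with $\tau_t=t$ and $r_t^2=2t$.
Then \eqref{eq:lapd} is ULA, and the choice $\mH=L^2\mI$ gives the bias $3\eta L^2d/\alpha_*$ for $\eta\le(2L)^{-1}$.
For comparison, \citet{vempala2019} obtain $8\eta L^2d/\alpha_*$ for $\eta\le\alpha_*/(4L^2)$.

\paragraph{Slowly decaying spectra.}
Suppose that $\mH^{1/2}$ has eigenvalues $Lj^{-2/3}$ for $j=1,\dots,d$.
Then $\Tr(\mH)\le4L^2$, while $\Tr(\mH^{1/2})\ge Ld^{1/3}$.
The threshold \eqref{eq:etahat} therefore shrinks as $d$ grows.
In Theorem~\ref{thm:fixed}, both the step size range and the bias are controlled by $m$, $L$ and $\alpha_*$ alone.

\section{Conclusions and Future Work}

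The dimension-independent convergence of LAPD under LSI follows from the chain rule, Tweedie's formula and polarization.
No moment of $\nabla U$ has to be estimated, because the same vector $\rv$ appears in \eqref{eq:deriv} and \eqref{eq:disp}.
It is natural to ask whether such a cancellation also occurs for R\'enyi divergences or for underdamped schemes.
We have not established either extension.

\appendix

\section{Proof of Lemma~\ref{lem:identities}}\label{app:identities}

Write $\ry_t=\rmu_t+\sigma_t\rxi$ with $\rmu_t=e^{-mt}(\rx-\tau_t\nabla f(\rx))$.
If $\varphi_t$ is the density of $\mathcal N(0,\sigma_t^2\mI)$, then $\hat p_t(y)=\E\,\varphi_t(y-\rmu_t)$.
Differentiating in $y$ and using Bayes' rule gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
\nabla\log\hat p_t(y)=-\frac{\E[(y-\rmu_t)\,\varphi_t(y-\rmu_t)]}{\sigma_t^2\,\E\,\varphi_t(y-\rmu_t)}
=-\frac{\E[\rxi\mid\ry_t=y]}{\sigma_t}.
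\end{equation}
By the definition of $\rv$, this says that
\begin{equation}\label{eq:v}
m\ry_t+\nabla f(\rx)=\rv+\bar{\rxi}/\sigma_t .
\end{equation}

\paragraph{The displacement.}
Multiply \eqref{eq:path} by $e^{mt}=1+m\tau_t$ and use \eqref{eq:v}:
\[
\rx-\ry_t=\tau_t\bigl(m\ry_t+\nabla f(\rx)\bigr)-r_t\rxi=\tau_t\rv+\frac{\tau_t}{\sigma_t}\bar{\rxi}-r_t\rxi .
\]
Since $\tau_t/(\sigma_tr_t)=e^{mt}\tau_t/r_t^2=c$, this is \eqref{eq:disp}.

\paragraph{The derivative.}
We have $\dot\tau_t=e^{mt}$ and $\dot r_t=e^{mt}/\sigma_t$.
Differentiating \eqref{eq:path} and using \eqref{eq:v} gives
\[
\dot\ry_t=-m\ry_t-\nabla f(\rx)+\rxi/\sigma_t=-\rv+(\rxi-\bar{\rxi})/\sigma_t .
\]
Let $\phi_t=\log(\hat p_t/p_*)$, so that $\rs=\nabla\phi_t(\ry_t)$.
Since $\int\partial_t\hat p_t=0$,
\begin{equation}\label{eq:chain}
K'(t)=\int\phi_t\,\partial_t\hat p_t=\frac{\der}{\der u}\Big|_{u=t}\E\,\phi_t(\ry_u)=\E\langle\rs,\dot\ry_t\rangle .
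\end{equation}
As $\rs$ is a function of $\ry_t$, we have $\E\langle\rs,\rxi-\bar{\rxi}\rangle=0$, and \eqref{eq:deriv} follows.

To justify \eqref{eq:chain}, let $t$ range over a compact subinterval of $(0,\infty)$.
Then $\rmu_t$ and $\dot\rmu_t$ are uniformly bounded, because $\rx$ is bounded.
The formula for $\hat p_t$, equation \eqref{eq:tweedie}, and the Lipschitz continuity of $\nabla U$ give a constant $C$ such that
\[
\hat p_t(y)+|\partial_t\hat p_t(y)|\le Ce^{-\|y\|^2/C},\quad
|\phi_t(y)|+\|\nabla\phi_t(y)\|^2\le C(1+\|y\|^2),\quad
\|\ry_t\|+\|\dot\ry_t\|\le C(1+\|\rxi\|).
\]
So dominated convergence allows each differentiation, and $\rs$ and $\rv$ are square integrable.

\paragraph{The limit at zero.}
Compare the joint law of $(\rx,\ry_t)$ with the density $p_*(y)\varphi_t(x-y)$, whose $y$-marginal is $p_*$.
Passing to marginals does not increase the KL divergence, so
\[
K(t)\le\E\log\frac{\hat p_0(\rx)\,\varphi_t(\sigma_t\rxi)}{p_*(\ry_t)\,\varphi_t(\rx-\ry_t)}
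=K(0)+\E[U(\ry_t)-U(\rx)]+\frac{\E\|\rmu_t-\rx\|^2}{2\sigma_t^2}.
\]
As $t\downarrow0$, the middle term tends to $0$ by dominated convergence.
The last term does too, since $\|\rmu_t-\rx\|=\mathcal O(t)$ uniformly and $\sigma_t^2\sim2t$.
\qed

\section{Convergence of KL divergence under LSI}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:contraction}}

We may assume that $p=\tilde p_{k-1}$ satisfies $\KL(p\|p_*)<\infty$.
Take $\rx\sim p$ in \eqref{eq:path}, so that $\hat p_\eta=\tilde p_k$.

Suppose first that $\rx$ is bounded, and let $0<t\le\eta$.
From \eqref{eq:step} and $e^z-1\le ze^z$ we get
\[
2\tau_t^2L^2\le2e^{1/4}\eta^2L^2\le1,\qquad r_t^2\le2e^{1/4}\eta\le3\eta .
\]
Conditioning on $\ry_t$ shows that $\E\langle\rxi,\mH\bar{\rxi}\rangle=\E\|\bar{\rxi}\|_\mH^2$, and hence
\[
\E\|\rxi-c\,\bar{\rxi}\|_\mH^2=\Tr(\mH)-c(2-c)\,\E\|\bar{\rxi}\|_\mH^2\le\Tr(\mH).
\]
Now \eqref{eq:lip} and \eqref{eq:disp} give
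\[
\E\|\nabla f(\ry_t)-\nabla f(\rx)\|^2\le\E\|\rx-\ry_t\|_\mH^2
\le2\tau_t^2L^2\,\E\|\rv\|^2+2r_t^2\Tr(\mH)\le\E\|\rv\|^2+6\eta\Tr(\mH).
\]
Insert this in \eqref{eq:polar} and apply \ref{a4}.
With $b=3\eta\Tr(\mH)/\alpha_*$,
\[
K'(t)\le-\tfrac12\E\|\rs\|^2+3\eta\Tr(\mH)\le-\alpha_*\bigl(K(t)-b\bigr).
\]
Thus $e^{\alpha_*t}(K(t)-b)$ is nonincreasing on $(0,\eta]$.
Letting $t\downarrow0$ gives $K(\eta)-b\le e^{-\alpha_*\eta}(K(0)-b)$, which is the claim.

For general $p$, let $p^{(n)}$ be $p$ conditioned on the ball $\{\|x\|\le n\}$, which has mass $z_n\to1$.
Then
\[
\KL(p^{(n)}\|p_*)=\frac1{z_n}\int_{\|x\|\le n}p\log\frac p{p_*}-\log z_n\longrightarrow\KL(p\|p_*).
\]
Also $p^{(n)}\to p$ in total variation, so the laws after one iteration converge to $\tilde p_k$ in total variation.
The bound for $p^{(n)}$ passes to the limit by lower semicontinuity of the KL divergence.
\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

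With $b=3\eta\Tr(\mH)/\alpha_*$, Lemma~\ref{lem:contraction} and induction give
\[
\KL(\tilde p_k\|p_*)\le e^{-\alpha_*\eta k}\,\KL(\tilde p_0\|p_*)+(1-e^{-\alpha_*\eta k})\,b .
\]
Under the two additional conditions, each term on the right is at most $\epsilon/2$.
\qed

\subsection{Proof of Theorem~\ref{thm:vary}}

All step sizes are at most $\hat\eta$, so they satisfy \eqref{eq:step}.
Put
\[
B=\frac{\hat\eta\Tr(\mH)}{\alpha_*},\qquad \delta=\frac{\alpha_*\hat\eta}{3}\le\frac29,\qquad
u_n=1+n\delta,\qquad D_n=\KL(\tilde p_{T_0+n}\|p_*).
\]
The first $T_0$ steps have size $8\hat\eta/9$.
Theorem~\ref{thm:fixed} and the choice of $T_0$ give $D_0\le123B+3B=126B$.

The step from $D_n$ to $D_{n+1}$ has size $h=8\hat\eta/(9u_n)$.
Since $1-e^{-\alpha_*h}\le\alpha_*h$, Lemma~\ref{lem:contraction} gives
\[
D_{n+1}\le e^{-\alpha_*h}D_n+3h^2\Tr(\mH).
\]
We have $u_{n+1}^2/u_n^2\le e^{2\delta/u_n}\le e^{\alpha_*h}$ and
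$3u_{n+1}^2h^2\le3(\frac89\cdot\frac{11}9)^2\hat\eta^2\le4\hat\eta^2$.
Multiplying the recursion by $u_{n+1}^2$ therefore yields $u_{n+1}^2D_{n+1}\le u_n^2D_n+12\delta B$.
Summing, and writing $z=n\delta$, we obtain
\[
D_n\le\frac{126+12z}{(1+z)^2}\,B\le\frac{2^{10}B}{3+18z}
=\frac{2^{10}\Tr(\mH)}{3\alpha_*/\hat\eta+6n\alpha_*^2}.
\]
The second inequality holds because $2^{10}(1+z)^2-(126+12z)(3+18z)=646-256z+808z^2>0$.
Finally, \eqref{eq:etahat} gives $3\alpha_*/\hat\eta\ge24\sqrt2L^2\ge27L^2$.
\qed

\end{document}
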